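# Optimal rates for estimating a maximum of quantiles in convex simulation models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The largest $\alpha$-quantile of a simulation output $m(p,X)$ over the parameters $p\in[0,1]^l$ is to be estimated from $n$ exact evaluations of $m$ at sequentially chosen points. The input $X$ has a known non-atomic distribution, $m$ is Lipschitz in $p$, the quantiles are bounded, and the output density is bounded away from zero near the quantile. Under these conditions the exponent in the known rate $n^{-1/(l+2)}$ is shown to be minimax optimal. If $m$ is also convex in $p$, or concave in $p$, then for $l\ge2$ the minimax rate is the square $n^{-2/(l+2)}$, up to a logarithmic factor. Neither a fixed design nor a supremum norm estimate of the quantile function can attain this rate. If the direction of curvature may depend on the input, the rate is $n^{-2/(l+3)}$. The optimal exponents for these three classes are also determined under a Hölder condition of any order $\gamma\le1$ on the output distribution function. A common direction of curvature turns out to be worth exactly $\gamma=1/2$.

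*AMS classification:* Primary 62G05; secondary 62C20, 52A35.

*Key words and phrases:* Convex position, maximal quantile, minimax lower bound, sequential design.

## 1 Introduction

Let $Y=m(p,X)$ be the outcome of a computer experiment. The vector $p\in\mathcal P=[0,1]^l$ is known only to lie in $\mathcal P$, the input $X$ has a known distribution on $\mathbb R^d$, and the measurable function $m$ is expensive to evaluate. For $\alpha\in(0,1)$ put
$$G_p(y)=\mathbf P\{m(p,X)\le y\},\qquad q_{p,\alpha}=\min\{y:G_p(y)\ge\alpha\},\qquad M(m)=\sup_{p\in\mathcal P}q_{p,\alpha}.$$

Motivated by stresses in a truss, Enss et al. (2014) asked how to estimate $M(m)$ from $n$ values of $m$ at freely chosen points. They pair a grid of parameters with independent copies of $X$ and maximize local order statistics. If $q_{p,\alpha}$ is Lipschitz in $p$ and the output density is bounded from below near the quantile, their error is of order $n^{-1/(l+2)}$ up to a logarithmic factor. They point out that this agrees with the supremum norm rate of Stone (1982) for regression.

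That comparison does not settle optimality. Since $m$ is deterministic, one can run the same input at many parameters and choose each run in the light of the earlier ones. We determine how much this freedom yields when $m$ is Lipschitz in $p$. For $l\ge2$, under the same density condition and up to logarithmic factors, the rates are as follows.

| Shape of $m(\cdot,x)$ | Design | Rate |
|---|---|---|
| arbitrary | sequential | $n^{-1/(l+2)}$ |
| always convex, or always concave | fixed | $n^{-1/(l+2)}$ |
| convex or concave, depending on $x$ | sequential | $n^{-2/(l+3)}$ |
| always convex, or always concave | sequential | $n^{-2/(l+2)}$ |

In the first two rows we prove lower bounds that match the rate of Enss et al. In the last two we prove both bounds, and extend them to Hölder continuous $G_p$.

Quantiles do not inherit convexity, and the last exponent has a combinatorial source. The lower bound uses $l$ families of hyperplanes and one family of spheres, each of size about $N$. They meet in about $N^l$ points, any of which can hide the maximum. The upper bound rests on a complementary fact (Lemma 3). The intersections of $N$ convex sets have $O(N^l)$ lexicographic maxima, but only $O(N^{l-1})$ of these can be in convex position. A convex function can therefore be compared with a threshold at all of them from about $N^{l-1}$ evaluations.

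Faster rates for a single quantile have been derived from smoothness in $x$, see Enss et al. (2016) and Gu and Rey (2024). We assume no regularity in $x$. Torossian, Garivier and Picheny (2019) optimize quantiles in a bandit model, and Hu, Song and Fu (2023) do so by local search.

For concave $m$, computing $M(m)$ is a chance-constrained program. The bounds of Calafiore and Campi (2005) and Luedtke and Ahmed (2008) for such programs count draws of $X$ rather than evaluations of $m$. For convex $m$ the problem is different, since one seeks a point covered by few convex sets. The conditional value-at-risk preserves convexity, and the exponent for minimizing it does not depend on the dimension (Levy et al. (2020)).

Our estimate borrows the multilevel idea of Heinrich (1998), which Elfverson, Hellman and Målqvist (2016) applied to failure probabilities. Har-Peled, Jones and Rahul (2020) showed, in dimensions two and three, that the largest subset in convex position controls the cost of classifying points with a separation oracle. We obtain a version for function values from the halving argument of Kane et al. (2017).

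We write $\|\cdot\|$ for the Euclidean norm, $p^{(j)}$ for the coordinates of $p$, conv for the convex hull and $\triangle$ for the symmetric difference. The letters $c,c'$ denote positive constants that depend only on $l$, $\alpha$ and the constants of the model class. For a finite set $Z$, let $\nu_\eta(Z)$ be the largest size of a subset in which every point has distance greater than $\eta$ from the convex hull of the others. Thus $\nu_0(Z)$ is the largest size of a subset in convex position. For a finite family $\mathcal K$ of convex sets, $\operatorname{Ext}(\mathcal K)$ is the set of points that are the lexicographic maximum of the intersection of some subfamily.

Section 2 constructs the estimate, Section 3 states the results, and Section 4 contains the proofs.

## 2 Definition of the estimate

Fix $\gamma\in[0,1]$, constants $C,c_1,\delta>0$ and constants $B,c_2\ge2$. Let $\mathcal M_\gamma$ be the class of measurable $m$ that satisfy the following for all $p,p'\in\mathcal P$.

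- **(A1)** $|m(p,x)-m(p',x)|\le C\|p-p'\|$ for all $x$, and $|q_{p,\alpha}|\le B$.
- **(A2)** On $[q_{p,\alpha}-\delta,q_{p,\alpha}+\delta]$, the function $G_p$ has a continuous derivative greater than $c_1$.
- **(A3)** $G_p(y+u)-G_p(y)\le c_2u^\gamma$ for all $y\in\mathbb R$ and $u>0$.

Condition (A2) is that of Enss et al. (2014), and (A3) is void for $\gamma=0$. The subclass $\mathcal M_\gamma^{\rm vex}$ requires $m(\cdot,x)$ to be convex for all $x$, and $\mathcal M_\gamma^{\rm cave}$ requires it to be concave for all $x$. In $\mathcal M_\gamma^{\rm mix}$ each $m(\cdot,x)$ is convex or concave.

Dividing $m$ by $C$ and adjusting the other constants, we may take $C=1$ in the construction and analysis of the estimate. Let $\epsilon>0$ be small, and put $\lambda=\log(1/\epsilon)$, $\beta=1-\alpha$ and $c_3=9c_2$. Let $\Gamma\subset\mathcal P$ be a grid of at most $c\epsilon^{-l}$ points that is at distance less than $\epsilon$ from every point of $\mathcal P$.

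**Selection for one input.** Given $x$, a finite set $Z\subset\mathcal P$, a threshold $t$ and a tolerance $\eta\ge0$, we want a set $H\subset Z$ with
$$m(z,x)\ge t-\eta\quad(z\in H),\qquad m(z,x)\le t+\eta\quad(z\in Z\setminus H).\tag{1}$$

Suppose first that $f=m(\cdot,x)$ is concave. To *inspect* $w\in Z$, evaluate $f(w)$. Call $w$ *high* if $f(w)\ge t$, and *low* otherwise. For a low point also compute, once, the vector $g_w$ of Lemma 1 below with $\vartheta=\epsilon^5/(2|Z|)$. A collection of inspected points *settles* $z$

- with label 1, if $z$ is within $\eta/\sqrt l$ of the convex hull of its high points;
- otherwise with label 0, if $\langle g_w,z-w\rangle\le\eta$ for one of its low points $w$.

Put $\nu=\nu_{\eta/\sqrt l}(Z)$ and perform at most $\lceil\log_2(2|Z|/\epsilon^5)\rceil$ rounds. In each round, inspect $4\nu$ independent uniform draws from the unlabelled points, and label the points they settle. Let $H$ consist of the points with label 1.

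For convex $m(\cdot,x)$, apply this to $-m(\cdot,x)$ and $-t$ and take the complement. In the mixed class, first find the type by comparing the value at the centre of $\mathcal P$ with the mean value at its corners. If they are equal, the function is affine and either version applies.

**Testing whether $M(m)\ge y$.** We define two tests. Each has levels $j=1,\dots,J$ with weights $v_j$. Level $j$ consists of
$$n_j=\lceil(2l+3)\lambda v_jJ^2/\epsilon^2\rceil$$
independent trials. A trial draws $X$ and runs the selections needed to observe certain events, whose relative frequencies are denoted by $\hat P_j$. Both tests look for events $\emptyset=E_0,E_1,\dots,E_J$ with
$$\sum_{j=1}^J\big(\hat P_j(E_j)-\hat P_j(E_{j-1})\big)>\beta+c_3\epsilon.\tag{2}$$

*Test A* is used for $\mathcal M^{\rm mix}_\gamma$, and for the other two classes if $\gamma>1/2$. Let $J=\lceil\log_2(1/\epsilon)\rceil$ and $v_j=2^{-j\gamma}$. For $p\in\Gamma$ and $j\ge1$, let $E_j(p)$ be the event that $p$ is selected from $\Gamma$ with threshold $y+\epsilon$ and tolerance $2^{-j}$. Level $j$ observes all $E_j(p)$ and $E_{j-1}(p)$. The test accepts if (2) holds for the events belonging to some $p\in\Gamma$.

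*Test B* is used for $\mathcal M^{\rm vex}_\gamma$ and $\mathcal M^{\rm cave}_\gamma$ if $\gamma\le1/2$. Let $v_j=2^{-j}$, choose $J$ with $\lambda\sqrt\epsilon\le v_J<2\lambda\sqrt\epsilon$, and put $N_j=\lceil(l+3)\lambda/v_j\rceil+l$.

Draw a pilot sample $X_1,\dots,X_{N_J}$. For each $X_i$ select $H_i\subset\Gamma$ with threshold $y+2\epsilon$ and tolerance $\epsilon$. In the concave case let $K_i=\operatorname{conv}H_i$. In the convex case let $K_i$ be the closed $\epsilon$-neighbourhood of $\operatorname{conv}(\Gamma\setminus H_i)$ in $\mathbb R^l$. The family $\mathcal K_j$ consists of $K_1,\dots,K_{N_j}$, the cube $\mathcal P$, and the $2l$ halfspaces $\{p^{(i)}\le0\}$, $\{p^{(i)}\ge1\}$. Put
$$Z_j=\operatorname{Ext}(\mathcal K_j)\cap\mathcal P.$$

Let $A(z)=\{m(z,X)\ge y\}$ in the concave case and $A(z)=\{m(z,X)>y\}$ in the convex case. Set $\mathcal E_0=\{\emptyset\}$ and $\mathcal E_j=\{\emptyset\}\cup\{A(z):z\in Z_j\}$. Add to $\mathcal E_J$, for each $p\in\Gamma$, the event that $p$ is selected from $\Gamma$ with threshold $y+2\epsilon$ and tolerance $\epsilon$. These classes increase with $j$. Level $j$ observes all of $\mathcal E_j$, using tolerance zero on $Z_j$.

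Test B accepts if $\hat P_J(E)>\beta+v_J$ for some $E\in\mathcal E_J$. It also accepts if there are $E_j\in\mathcal E_j$ that satisfy (2) and
$$\hat P_j(E_j\triangle E_{j-1})\le14v_j\qquad(j=1,\dots,J).\tag{3}$$

**Bisection.** Start from $[-B,B]$. Test the midpoint with fresh randomness, and keep the upper half if the test accepts and the lower half otherwise. The estimate $\hat M_n$ is the left endpoint after $\lceil\log_2(2B/\epsilon)\rceil$ steps.

## 3 Main results

Define the minimax risk
$$\mathcal R_n(\mathcal M)=\inf_{\hat M}\sup_{m\in\mathcal M}\mathbf E|\hat M-M(m)|.$$
The infimum runs over all randomized estimates that use at most $n$ values $m(p_i,x_i)$, where each $(p_i,x_i)$ may depend on the earlier values. A design is *fixed* if its points may be random but do not depend on the observed values.

Put
$$\kappa(\gamma)=\max\Big\{2,\ \frac{l+3}2-\gamma\Big\}.$$
The *exponent* $\kappa$ of $\mathcal M^{\rm mix}_\gamma$ is $\kappa(\gamma)$. The exponent of $\mathcal M_\gamma^{\rm vex}$ and of $\mathcal M_\gamma^{\rm cave}$ is $\kappa(\max\{\gamma,1/2\})$.

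**Theorem 1** *Let $X$ have a non-atomic distribution, and let $c_1<1$ and $\delta<\min\{\alpha,1-\alpha\}$. If $\mathcal M$ is one of these three classes and $\kappa$ is its exponent, then for all large $n$*
$$\mathcal R_n(\mathcal M)\ge c\,n^{-1/\kappa}.$$

The estimate of Section 2 attains this bound up to a logarithmic factor.

**Theorem 2** *Let $X$ have any distribution, and let $\mathcal M$ be one of the three classes, with exponent $\kappa$. Take $\epsilon=c'(\log^7(n)/n)^{1/\kappa}$ with $c'$ sufficiently large. For all large $n$, the estimate $\hat M_n$ uses at most $n$ evaluations and*
$$\sup_{m\in\mathcal M}\mathbf E|\hat M_n-M(m)|\le c\Big(\frac{\log^7n}{n}\Big)^{1/\kappa}.$$

**Corollary 1** *Under the assumptions of Theorem 1, let $l\ge2$ and $\gamma\le1/2$. For $\mathcal M=\mathcal M^{\rm vex}_\gamma$ or $\mathcal M=\mathcal M^{\rm cave}_\gamma$ and all large $n$,*
$$c\,n^{-2/(l+2)}\le\mathcal R_n(\mathcal M)\le c'\Big(\frac{\log^7n}{n}\Big)^{2/(l+2)}.$$

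**Proof.** Apply both theorems with $\kappa(1/2)=(l+2)/2$. □

The improvement needs both the shape restriction and a sequential design. It does not extend to the whole quantile function.

**Theorem 3** *Under the assumptions of Theorem 1, let $\mathcal M$ be $\mathcal M_0^{\rm vex}$ or $\mathcal M_0^{\rm cave}$. The following hold for all large $n$.*

*(a) $\mathcal R_n(\mathcal M_0)\ge c\,n^{-1/(l+2)}$.*

*(b) Every estimate based on a fixed design of $n$ points has $\sup_{m\in\mathcal M}\mathbf E|\hat M-M(m)|\ge c\,n^{-1/(l+2)}$.*

*(c) Every estimate $(\hat q_p)_{p\in\mathcal P}$ based on $n$ sequential evaluations has $\sup_{m\in\mathcal M}\mathbf E\sup_p|\hat q_p-q_{p,\alpha}|\ge c\,n^{-2/(l+4)}$.*

**Remark 1.** For convex models with three parameters, the rate $n^{-1/5}$ improves to $n^{-2/5}$. If the output density is also bounded from above, it improves to $n^{-1/2}$. Both statements hold up to logarithmic factors.

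**Remark 2.** Replacing $(m,\alpha)$ by $(-m,1-\alpha)$ gives the same results for $\inf_pq_{p,\alpha}$, the other endpoint of the interval used by Enss et al. (2014).

**Remark 3.** Condition (A1) is stronger than Lipschitz continuity of $q_{p,\alpha}$ alone. This strengthens the lower bounds, but restricts Theorem 2. That theorem also uses exact function values and knowledge of the class. We do not determine the optimal logarithmic factor.

## 4 Proofs

### 4.1 Auxiliary results

The first lemma is a form of the random finite difference device of Lee, Sidford and Vempala (2018).

**Lemma 1** *Let $f:\mathcal P\to\mathbb R$ be concave and 1-Lipschitz, let $f(w)<t$ be known, and let $\vartheta>0$. From $l+1$ evaluations one can compute a random vector $g_w$ with $\|g_w\|\le\sqrt l$ such that, with probability at least $1-\vartheta$,*
$$f(z)<t+\langle g_w,z-w\rangle\qquad\text{for all }z\in\mathcal P.$$

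**Proof.** Put $\Delta=t-f(w)$, $a=\min\{1/2,\Delta/(8l)\}$ and $\tau=a\min\{1,\Delta\vartheta/(4l)\}$. Choose a cube $v+[0,2a]^l\subset\mathcal P$ containing $w$, and draw $V$ uniformly from $v+[0,a]^l$. With the unit vectors $e_i$, set $g_w^{(i)}=(f(V+\tau e_i)-f(V))/\tau$.

By concavity, $\partial_if(V+\tau e_i)\le g_w^{(i)}\le\partial_if(V)$ almost surely. Integrating along the $i$th coordinate gives $\mathbf E[\partial_if(V)-\partial_if(V+\tau e_i)]\le2\tau/a$. Hence $D=\sum_i|\partial_if(V)-g_w^{(i)}|$ satisfies $\mathbf P\{D\ge\Delta/2\}\le\vartheta$. Finally, since $\|V-w\|\le2a\sqrt l$,
$$f(z)\le f(V)+\langle\nabla f(V),z-V\rangle\le f(w)+\langle g_w,z-w\rangle+4al+D.\qquad\square$$

**Lemma 2** *The selection procedure uses at most $c\,\nu\log(2|Z|/\epsilon^5)$ evaluations. With probability at least $1-\epsilon^5$ its output satisfies (1), and for $\eta=0$ it equals $\{z:m(z,x)\ge t\}$ in the concave version and $\{z:m(z,x)>t\}$ in the convex version.*

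**Proof.** It suffices to treat the concave version. Regard all $g_w$ as generated in advance, and condition on them. With probability at least $1-\epsilon^5/2$ they all have the property in Lemma 1. In that case label 0 implies $f(z)<t+\eta$. By concavity and the Lipschitz condition, label 1 implies $f(z)\ge t-\eta$.

We claim that in any list of more than $2\nu$ inspected points, some entry is settled by the others. More than $\nu$ entries have the same type, so one of them, $w$, lies within $\eta/\sqrt l$ of the convex hull of the other entries of that type. If these are high, they settle $w$. If they are low, one of them, $w'$, satisfies $\langle g_w,w'-w\rangle\le\eta$, and $w$ settles $w'$.

Removing settled entries one at a time shows that, among $4\nu+1$ entries, at least $2\nu+1$ are settled by the rest. By exchangeability, $4\nu$ uniform draws settle a further uniform draw with probability at least $1/2$. So each round at least halves the expected number of unlabelled points. The probability that any remain at the end is at most $\epsilon^5/2$. □

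In the next lemma, part (a) is standard (Matoušek (2002), Section 8.1), and part (c) follows the argument of Dudley (1974). Part (b) is the source of the improved rate.

**Lemma 3** *Let $\mathcal K=\{K_1,\dots,K_N\}$ be a family of convex sets in $\mathbb R^l$.*

*(a) Each point of $\operatorname{Ext}(\mathcal K)$ is the lexicographic maximum of an intersection of at most $l$ of the sets.*

*(b) $\nu_0(\operatorname{Ext}(\mathcal K))\le2(N+1)^{l-1}$.*

*(c) For finite $Z\subset\mathcal P$ and $0<\eta\le1$, we have $\nu_\eta(Z)\le c\eta^{-(l-1)/2}$.*

**Proof.** (a) Let $z$ be the lexicographic maximum of the intersection of a subfamily. Adding the convex set of all points lexicographically greater than $z$ makes the intersection empty. By Helly's theorem, at most $l+1$ of these sets already have empty intersection. The added set is among them, because all the others contain $z$.

(b) Let $W\subset\operatorname{Ext}(\mathcal K)$ be in convex position. For $I\subset\{1,\dots,N\}$ define the polytope
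$$Q_I=\operatorname{conv}W\cap\bigcap_{i\in I}\operatorname{conv}(W\cap K_i).$$
Choose a nonzero linear functional $u$ that orders the finitely many vertices of all these polytopes strictly and lexicographically. Then $u$ has a unique maximizer and a unique minimizer on each nonempty $Q_I$. It suffices to show that every $w\in W$ is one of these two points for some $I$ with $|I|\le l-1$.

Suppose this fails for $w$. By (a), $w$ maximizes $u$ on some $Q_I$ with $|I|\le l$, so $|I|=l$. For each $i\in I$, the polytope $Q_{I\setminus\{i\}}$ has points strictly on both sides of the hyperplane $\{u=u(w)\}$. A segment between two such points meets the hyperplane in a point $b_i\in Q_{I\setminus\{i\}}$. Since $w$ is a vertex of $\operatorname{conv}W$, we have $b_i\ne w$, and some linear functional is positive on all the vectors $b_i-w$.

These $l$ vectors lie in the kernel of $u$, so there is a nontrivial relation $\sum_i\mu_i(b_i-w)=0$. By the positivity just noted, both signs occur and
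$$v:=\sum_{\mu_i>0}\mu_i(b_i-w)=\sum_{\mu_i<0}|\mu_i|(b_i-w)\ne0.$$
For each $i\in I$, one of the two sums omits $b_i$, and $\operatorname{conv}(W\cap K_i)$ contains $w$ and all $b_{i'}$ with $i'\ne i$. Hence $w+sv\in Q_I$ for small $s>0$. As $u(v)=0$, this contradicts the uniqueness of the maximizer.

(c) Let $W$ be a subset as in the definition of $\nu_\eta(Z)$. For each $w\in W$ there is a unit vector $u_w$ with $\langle u_w,w-w'\rangle>\eta$ for all other $w'\in W$. Choose $s_w\ge1$ with $\|w+s_wu_w\|=\sqrt l+1$. Then
$$\|(w+s_wu_w)-(w'+s_{w'}u_{w'})\|^2\ge4\langle w-w',s_wu_w-s_{w'}u_{w'}\rangle>8\eta.$$
A fixed sphere contains at most $c\eta^{-(l-1)/2}$ points with this separation. □

For convex models we need points outside a union of convex sets. The same candidates serve. This is closely related to the bound of Kovalev (1988) on the number of holes in such a union.

**Lemma 4** *Let $U_1,\dots,U_N\subset\mathbb R^l$ be open convex sets such that $F=\mathbb R^l\setminus\bigcup_iU_i$ is nonempty and compact. Then the lexicographic minimum $z$ of $F$ belongs to $\operatorname{Ext}(\{\overline U_1,\dots,\overline U_N\})$.*

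**Proof.** Let $I=\{i:z\in\overline U_i\}$. Suppose that some $w$ lexicographically greater than $z$ lies in $\overline U_i$ for all $i\in I$. Put $z_s=z+s(z-w)$ with $s>0$. For $i\in I$ we have $z_s\notin U_i$, since otherwise $z$, which lies strictly between $z_s$ and $w$, would belong to $U_i$. For small $s$, the point $z_s$ also avoids the remaining sets. So $z_s\in F$, although it is lexicographically smaller than $z$.

Hence no such $w$ exists. Therefore $I\neq\emptyset$, and $z$ is the lexicographic maximum of $\bigcap_{i\in I}\overline U_i$. □

All lower bounds follow from the last lemma. Put $a=\min\{1,C\}/(5l)$.

**Lemma 5** *Let $X$, $c_1$ and $\delta$ be as in Theorem 1. Let $0<\epsilon\le\eta\le1$ and $R\le1/(8\epsilon)$, and let $\Lambda$ be a nonempty finite set of sites. For $\sigma\in\{0,1\}^\Lambda$, let $s_1(\cdot,\sigma),\dots,s_R(\cdot,\sigma)$ be $3l$-Lipschitz functions on $\mathcal P$. Assume the following for some integer $b\ge0$ and some $c_4>0$.*

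*(i) For each $r$ and $p$, the value $s_r(p,\sigma)$ depends on at most one coordinate of $\sigma$.*

*(ii) For each $k\in\Lambda$ there is $z_k\in\mathcal P$ with $\#\{r:s_r(z_k,\sigma)>\eta\}\ge b+\sigma_k$ for all $\sigma$.*

*(iii) For each $p$ there is $k\in\Lambda$ with $\#\{r:s_r(p,\sigma)>-\eta\}\le b+\sigma_k$ for all $\sigma$.*

*(iv) For all $p$ and $\sigma$, an interval of length $u\ge\eta$ contains at most $c_4Ru^\gamma$ of the values $s_r(p,\sigma)$.*

*Then there is a finite class $\mathcal M'\subset\mathcal M_\gamma$, in which $|q_{p,\alpha}|\le1$ and every $m(\cdot,x)$ is a constant or a constant plus some $a\,s_r(\cdot,\sigma)$, such that*
$$\mathcal R_n(\mathcal M')\ge c\epsilon\qquad\text{whenever}\qquad n\le\frac{|\Lambda|}{128R^2\epsilon^2}.$$
*Here $c$ also depends on $c_4$. The same lower bound holds for a fixed design if the expected number of $i$ for which some $s_r(p_i,\sigma)$ depends on $\sigma$ is at most $1/(128R^2\epsilon^2)$.*

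**Proof.** Put $\theta=2R\epsilon\le1/4$, and fix
$$0<\omega<\min\{1-c_1,\ \min\{\alpha,1-\alpha\}-\delta,\ a/(4c_4)\}.$$
Let $L$ be a large integer. Since $X$ is non-atomic, there are independent random variables $\Theta,I,I',U,V$ that are measurable functions of $X$ and have the following distributions. The variable $\Theta$ is Bernoulli($\omega$). The variables $I$, $I'$ and $U$ are uniform on $\{1,\dots,R\}$, $\{1,\dots,L\}$ and $[0,1]$. The variable $V$ has density $(1-|v|)_+$.

For $\sigma^1,\dots,\sigma^L\in\{0,1\}^\Lambda$ define
$$m(p,X)=(1-\Theta)(U-u_0)+\Theta a\big(s_I(p,\sigma^{I'})+\eta V/2\big),$$
where
$$(1-\omega)(1-u_0)+\omega\,\frac{b+1/2+\theta/4}{R}=1-\alpha.$$
By (ii) we have $b+1\le R$, so $u_0\in(0,1)$. These models form $\mathcal M'$.

*Membership in $\mathcal M_\gamma$.* The distribution of $m(p,X)$ mixes a uniform distribution, with weight $1-\omega$, and a distribution with continuous density. Hence $q_{p,\alpha}+u_0\in[\alpha-\omega,\alpha/(1-\omega)]$. This interval lies in $(\delta,1-\delta)$, which gives (A2) and $|q_{p,\alpha}|\le1$. The Lipschitz condition follows from the choice of $a$.

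By (iv), the variable $s_I(p,\sigma^{I'})+\eta V/2$ falls in a given interval of length $u$ with probability at most $c_4(2u)^\gamma$ if $u\ge\eta$. If $u<\eta$, the probability is at most $c_4(2\eta)^\gamma\cdot2u/\eta$. Both bounds are at most $4c_4u^\gamma$. Thus
$$G_p(y+u)-G_p(y)\le\min\{u,1\}+4c_4\omega u^\gamma/a\le2u^\gamma.$$

*Separation.* Put $\pi_k=L^{-1}\sum_i\sigma_k^i$ and $\Delta=\omega a\epsilon/2$. If all $\pi_k\le1/2+\theta/4$, then (iii) gives $\mathbf P\{m(p,X)>0\}\le1-\alpha$ for all $p$, so $M(m)\le0$. If $\pi_k\ge1/2+3\theta/4$ for some $k$, then (ii) gives
$$\mathbf P\{m(z_k,X)>\Delta\}\ge1-\alpha-\Delta+\omega\epsilon>1-\alpha,$$
so $M(m)\ge\Delta$.

*Information.* Under the prior $\mathbf Q_0$, let all bits $\sigma_k^i$ be independent with mean $1/2$. Under $\mathbf Q_k$, change the mean of the bits at site $k$ to $1/2+\theta$. For $L$ large, $\mathbf Q_0\{M(m)\le0\}\ge7/8$ and $\mathbf Q_k\{M(m)\ge\Delta\}\ge7/8$.

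By (i), each evaluation is a known function of at most one bit. Reveal that bit to the estimate, and let $T_k$ count the revealed bits at site $k$. We have $\sum_kT_k\le n$. So under either hypothesis of the lemma, some $k$ has $\mathbf E_0T_k\le1/(32\theta^2)$. By the chain rule, the Kullback–Leibler divergence between the distributions of the observations under $\mathbf Q_0$ and $\mathbf Q_k$ is at most
$$-\tfrac12\log(1-4\theta^2)\,\mathbf E_0T_k\le4\theta^2\,\mathbf E_0T_k\le1/8.$$
Pinsker's inequality gives $\mathbf Q_0\{\hat M>\Delta/2\}+\mathbf Q_k\{\hat M\le\Delta/2\}\ge3/4$. Under one of the two priors, the error is therefore at least $\Delta/2$ with probability at least $1/4$. □

### 4.2 Proof of Theorem 1

It suffices to show, for small $\epsilon$, that $\mathcal R_n(\mathcal M)\ge c\epsilon$ whenever $n\le c'\epsilon^{-\kappa}$. If $\kappa=2$, apply Lemma 5 with $R=|\Lambda|=1$, $s_1=2\sigma-1$, $\eta=1/2$, $b=0$ and $c_4=2$.

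For the remaining cases take
$$\eta=\epsilon,\qquad h=(6l+1)\epsilon,\qquad\rho=\sqrt{8h},\qquad\psi_z(p)=2h\big(1-\|p-z\|^2/\rho^2\big)_+^2.$$
A sum of bumps $\psi_z$ with $2\rho$-separated centres takes values in $[0,2h]$. Its gradient is Lipschitz with constant $16h/\rho^2=2$. Adding such a sum therefore keeps $\|p\|^2$ convex and $-\|p\|^2$ concave.

*The convex and concave classes.* Let $e=1$ in the convex case and $e=-1$ in the concave case. Put $\bar\gamma=\max\{\gamma,1/2\}$ and $N=\lfloor\epsilon^{-\bar\gamma}/(32l)\rfloor$, so that $1/N\ge2h$. For $k\in\{0,\dots,N\}^l$ write $|k|=\sum_jk_j$ and
$$z_k=\big(\sqrt{k_1/N},\dots,\sqrt{k_l/N}\big),\qquad\text{so that}\quad\|z_k\|^2=|k|/N.$$

Let $\Lambda$ consist of those $k$ whose first $l-1$ coordinates are multiples of $\lceil4\rho N\rceil$. Consecutive numbers $\sqrt{i/N}$ differ by at least $1/(2N)$, so sites with the same $|k|$ are $2\rho$-separated. Since $N\ge c\epsilon^{-1/2}$, we have $|\Lambda|\ge cN\epsilon^{-(l-1)/2}$.

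We use the $R=2lN+l+1$ functions
$$e\big(\sqrt{i/N}-p^{(j)}\big)+2\epsilon\qquad(0\le i\le N,\ 1\le j\le l),\tag{4}$$
$$e\big(\|p\|^2-t/N\big)-h+\sum_{k\in\Lambda:\ \|z_k\|^2=t/N}\sigma_k\psi_{z_k}(p)\qquad(t=0,\dots,lN).\tag{5}$$
They have the required shape, are $3l$-Lipschitz and satisfy (i). Also $R\le4lN\le1/(8\epsilon)$.

At $z_k$, the functions (4) with $e(i-k_j)\ge0$ exceed $\epsilon$, and so do the functions (5) with $e(|k|-t)\ge1$. For either sign $e$, their total number is $b=l(N+1)$, whatever $k\in\{0,\dots,N\}^l$ is. If $k\in\Lambda$ and $\sigma_k=1$, the function (5) with $t=|k|$ equals $h>\epsilon$ at $z_k$. This proves (ii).

Now let $p$ be arbitrary. There is $k\in\{0,\dots,N\}^l$ such that the functions (4) exceeding $-\epsilon$ at $p$ are exactly those with $e(i-k_j)\ge0$. Then $e(p^{(j)}-z_k^{(j)})<3\epsilon$ for all $j$, and hence
$$e\big(\|p\|^2-|k|/N\big)\le6l\epsilon.$$
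The functions (5) with $e(|k|-t)\le-1$ are thus at most $6l\epsilon-1/N+h\le-\epsilon$. The one with $t=|k|$ can exceed $-\epsilon$ only if one of its bumps is positive at $p$ and has its bit equal to one. At most one of its bumps is positive at $p$. This proves (iii).

For each $j$, the values (4) are $1/(2N)$-separated. The values (5) lie within $1/(2N)$ of an arithmetic progression with step $1/N$. So an interval of length $u$ contains at most $2R(u+1/N)$ of the $R$ values. As $1/N\le c\epsilon^\gamma$, condition (iv) holds with $c_4$ depending only on $l$. Finally,
$$\frac{|\Lambda|}{R^2\epsilon^2}\ge c\,N^{-1}\epsilon^{-(l+3)/2}\ge c\,\epsilon^{\bar\gamma-(l+3)/2},$$
and Lemma 5 gives the assertion.

*The mixed class.* It contains the convex class, so only $\gamma<1/2$ remains. Put $N=\lceil\epsilon^{-\gamma}\rceil$. On each sphere $\|p\|^2=t/N$ with integer $t\in[N/2,N]$, choose at least $c\epsilon^{-(l-1)/2}$ points $z_k\in\mathcal P$ that are $2\rho$-separated. These are the sites. For $t=1,\dots,N$, pair the convex function (5), where $e=1$, with the concave function $t/N-\|p\|^2+2\epsilon$. Thus $R=2N$.

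At a site $z_k$, at least one member of each pair exceeds $\epsilon$. Both members of its own pair do if $\sigma_k=1$. This is (ii) with $b=N$.

At an arbitrary $p$, both members of pair $t$ can exceed $-\epsilon$ only if $-\epsilon-h<\|p\|^2-t/N<3\epsilon$. This holds for at most one $t$. Without bumps the two members sum to $2\epsilon-h<-2\epsilon$, so the bump of that pair at $p$ must also be switched on. This is (iii).

The other conditions follow as before, and $|\Lambda|/(R^2\epsilon^2)\ge c\epsilon^{\gamma-(l+3)/2}$. □

### 4.3 Proof of Theorem 2

*Number of evaluations.* By Lemmas 2 and 3(c), Test A uses at most
$$c\sum_jn_j2^{j(l-1)/2}\lambda\le c\lambda^4\epsilon^{-2}\sum_j2^{j((l-1)/2-\gamma)}\le c\lambda^5\epsilon^{-\kappa(\gamma)}$$
evaluations.

In Test B, Lemma 3 gives $|Z_j|\le c\epsilon^{-l/2}$ and $\nu_0(Z_j)\le c(\lambda/v_j)^{l-1}$. A selection from $\Gamma$ costs at most $c\lambda\epsilon^{-(l-1)/2}\le c\lambda(\lambda/v_J)^{l-1}$. Since $N_J\le n_J$, the total, including the pilot sample, is at most
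$$c\sum_jn_j\lambda(\lambda/v_j)^{l-1}\le c\lambda^{l+3}\epsilon^{-2}\sum_jv_j^{2-l}\le c\lambda^6\epsilon^{-\kappa(1/2)}.$$
The bisection thus uses at most $c\lambda^7\epsilon^{-\kappa}\le n$ evaluations.

*Reduction to one test.* Put $c_5=5+3c_3/c_1$. We show that, for each $y$, with probability at least $1-\epsilon^2$,
$$\text{acceptance implies }M(m)\ge y,\qquad\text{rejection implies }M(m)\le y+c_5\epsilon.\tag{6}$$
Then $|\hat M_n-M(m)|\le(c_5+1)\epsilon$ outside an event of probability at most $c\lambda\epsilon^2$. The error never exceeds $2B$, so the theorem follows.

A test runs at most $c\lambda^4\epsilon^{-2}$ selections. For the analysis, replace every incorrect output by a correct one. By Lemma 2, this alters the test with probability $o(\epsilon^2)$.

Every event that can serve as $E_J$ is now contained in $\{m(p,X)\ge y\}$ for some $p$. If it has probability greater than $\beta$, then $M(m)\ge y$.

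Conversely, suppose that $M(m)>y+c_5\epsilon$. Since $q_{p,\alpha}$ is 1-Lipschitz in $p$, some $p^*\in\Gamma$ has $q_{p^*,\alpha}>y+4\epsilon+3c_3\epsilon/c_1$. By (A2), the event
$$S=\{m(p^*,X)>y+4\epsilon\}\qquad\text{satisfies}\qquad\mathbf P(S)\ge\beta+3c_3\epsilon.\tag{7}$$
We must show that the test accepts in this case.

*Concentration.* Put $\zeta=\epsilon/J$. For small $\epsilon$ we have $\zeta\le v_j/8$ in both tests. Bernstein's inequality states that the mean of $n_j$ independent copies of a variable $\xi$ with $|\xi|\le1$ differs from $\mathbf E\xi$ by at most
$$\sqrt{2s\,\mathbf E\xi^2/n_j}+4s/(3n_j),$$
with probability at least $1-2e^{-s}$. Take $s=(2l+3)\lambda$, so that $s/n_j\le\zeta^2/v_j$. In Test B, condition on the pilot stage.

A union bound over at most $cJ\epsilon^{-2l}$ cases gives the following with probability $1-o(\epsilon^2)$. For all $j$ and all events $E,E'$ observed on level $j$, both $\hat P_j(E)-\hat P_j(E')$ and $\hat P_j(E\triangle E')$ differ from their expectations by at most
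$$\zeta\big(1+\mathbf P(E\triangle E')/v_j\big).\tag{8}$$
We assume this from now on.

*Test A.* For $j\ge2$, the event $E_j(p)\triangle E_{j-1}(p)$ implies $|m(p,X)-y-\epsilon|\le2^{1-j}$. By (A3) its probability is at most $5c_2v_j$, a bound that is trivial for $j=1$. By (8), the sum in (2) is within $(1+5c_2)\epsilon\le c_3\epsilon$ of $\mathbf P(E_J(p))$. Acceptance therefore gives $\mathbf P(E_J(p))>\beta$. In case (7) we have $S\subset E_J(p^*)$, so the test accepts. This proves (6).

*Test B: acceptance is correct.* Here $\zeta\le v_J^2/2$. So (8) with $E'=\emptyset$ gives
$$|\hat P_J(E)-\mathbf P(E)|\le v_J\qquad(E\in\mathcal E_J).\tag{9}$$
Thus the first acceptance rule yields an event of probability greater than $\beta$.

Under the second rule, (3) and (8) give $\mathbf P(E_j\triangle E_{j-1})\le17v_j$. The sum in (2) is then within $18\epsilon\le c_3\epsilon$ of $\mathbf P(E_J)$, and again $\mathbf P(E_J)>\beta$.

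*Test B: good candidates exist.* Assume (7), and regard $S$ and $A(z)$ as sets of inputs. We claim that for each $j$ there is $z_j\in Z_j$ with
$$X_i\in A(z_j)\quad\text{for all }i\le N_j\text{ with }X_i\in S.\tag{10}$$

In the concave case, $X_i\in S$ implies $p^*\in K_i$, and $m(\cdot,X_i)\ge y$ on $K_i$. Take for $z_j$ the lexicographic maximum of the intersection of $\mathcal P$ and these $K_i$.

In the convex case, let $U_i$ be the interior of $K_i$. By convexity, $m(\cdot,X_i)<y+4\epsilon$ on $U_i\cap\mathcal P$. So $X_i\in S$ implies $p^*\notin U_i$. Any $z\in\mathcal P\setminus U_i$ has its nearest grid point in $H_i$, and hence $m(z,X_i)>y$. Apply Lemma 4 to the sets $U_i$ with $i\le N_j$ and $X_i\in S$, together with the $2l$ open halfspaces outside $\mathcal P$. This gives (10).

Next we use a sample compression argument (Floyd and Warmuth (1995)). Fix the indices of at most $l$ members of $\mathcal K_j$, and condition on these members. Suppose that their intersection has a lexicographic maximum $z\in\mathcal P$ with $\mathbf P(S\setminus A(z))>v_j$. At least $N_j-l$ of the inputs $X_1,\dots,X_{N_j}$ are independent of $z$. They all miss $S\setminus A(z)$ with probability at most $(1-v_j)^{N_j-l}\le\epsilon^{l+3}$.

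There are at most $cJ\epsilon^{-l/2}$ choices of $j$ and of the indices. By Lemma 3(a) and (10), with probability $1-o(\epsilon^2)$,
$$\mathbf P(S\setminus A(z_j))\le v_j\qquad\text{for all }j.$$

*Test B accepts in case (7).* Let $E_0=\emptyset$ and $E_j=A(z_j)$ for $1\le j<J$. Let $E_J\supset S$ be the event that $p^*$ is selected. If the first acceptance rule does not apply, (9) gives $\mathbf P(E_j)\le\beta+2v_J\le\mathbf P(S)+2v_j$. With $v_0=1$, it follows that
$$\mathbf P(E_j\triangle S)=\mathbf P(E_j)-\mathbf P(S)+2\mathbf P(S\setminus E_j)\le4v_j\qquad(0\le j\le J).$$
Hence $\mathbf P(E_j\triangle E_{j-1})\le12v_j$. By (8), condition (3) holds and the sum in (2) is at least $\mathbf P(S)-13\epsilon>\beta+c_3\epsilon$. The test accepts, and (6) is proved. □

### 4.4 Proof of Theorem 3

We apply Lemma 5 with $\gamma=0$ and $\eta=\epsilon$. Condition (iv) then holds with $c_4=1$.

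(a) Choose at least $c\epsilon^{-l}$ points $z_k\in\mathcal P$ that are $6\epsilon$-separated. The single function
$$s_1(p,\sigma)=-\epsilon+\sum_k\sigma_k(3\epsilon-\|p-z_k\|)_+$$
satisfies (i)–(iii) with $b=0$. So the risk is at least $c\epsilon$ whenever $n\le c'\epsilon^{-l-2}$.

(b) Average over a uniformly chosen $z\in\mathcal P$. This gives a point $z$ for which the expected number of design points with $\|p_i-z\|_\infty<6\epsilon$ is at most $n(12\epsilon)^l$. Let $z$ be the only site. Use the $2l$ affine functions $\pm(p^{(j)}-z^{(j)})+2\epsilon$, together with
$$\max\{\|p-z\|_\infty-4\epsilon,\ (4\sigma-2)\epsilon\}\qquad\text{or}\qquad\min\{2\epsilon-\|p-z\|_\infty,\ (4\sigma-2)\epsilon\}$$
in the convex or the concave case, respectively.

Condition (ii) holds at $z$ with $b=2l$. If $\|p-z\|_\infty\ge3\epsilon$, one affine function is at most $-\epsilon$. Otherwise the last function is at most $-\epsilon$ when $\sigma=0$. This gives (iii). The bit matters only where $\|p-z\|_\infty<6\epsilon$. So the fixed design part of Lemma 5 applies whenever $n\le c'\epsilon^{-l-2}$.

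(c) Take $h,\rho,\psi_z$ and $e$ from Section 4.2, and choose at least $c\epsilon^{-l/2}$ points $z_k\in\mathcal P$ that are $2\rho$-separated. Lemma 5 with the single function $s_1=-h+\sum_k\sigma_k\psi_{z_k}$ and $b=0$ gives a class $\mathcal M'$ whose risk is at least $c\epsilon$ whenever $n\le c'\epsilon^{-2-l/2}$.

Adding the known function $ea\|p\|^2$ maps $\mathcal M'$ into $\mathcal M$. If $\hat q_p$ estimates the quantile function of the modified model, then $\sup_p(\hat q_p-ea\|p\|^2)$ estimates the maximal quantile of the original one. Its error is at most the supremum norm error of $\hat q_p$, which proves the assertion. □
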